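\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\KDE}{\mathrm{KDE}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Tight Lower Bounds for Kernel Density Estimation by Decomposition,
Even with Free Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel Density Estimation (KDE) is commonly accelerated by splitting the
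dataset into disjoint parts that depend on the query, and estimating each part
from a stored summary. Random sampling, coresets, tree codes, and estimators
based on Approximate Nearest Neighbor (ANN) search all follow this pattern. We
determine what the pattern can achieve for weighted datasets in high
dimensions. We allow polynomially many arbitrary summaries, make all geometric
search free, and charge only for the length of the summaries that a query
reads. For additive error $\eps$ in dimension $\eps^{-\delta}$, where
$\delta>0$ is any constant, the optimal cost is $\widetilde\Theta(1/\eps)$ bits
for the Gaussian, exponential, and Laplacian kernels. It is
$\widetilde\Theta(1/\eps^2)$ for the tophat kernel and $\eps^{-2+o(1)}$ for the
Epanechnikov and triangular kernels, so there random sampling has the optimal
exponent. These bounds use no complexity assumptions. For data structures
outside the model we give reductions. Gaussian KDE with polynomial
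preprocessing and query time $\mathrm{poly}(d)\,\eps^{-0.99}$ would beat the
optimal hashing tradeoff for ANN on random data. Under the 3-uniform
hyperclique hypothesis, $n$ Gaussian KDE queries on $n$ points in dimension
$n^\delta$ need $n^{2-o(1)}$ time already at error $n^{-2-\delta}$.
\end{abstract}

\section{Introduction}
\label{sect:introduction}

\emph{Kernel Density Estimation (KDE)} turns a finite sample into a density by
averaging a bump function over the sample points. Given a \emph{dataset}
$X=(x_0,\ldots,x_{n-1})$ in $\R^d$, \emph{weights} $w\in[0,1]^n$, and a
\emph{kernel} $K\colon\R^d\times\R^d\to[0,1]$, the value at a \emph{query} $y$
is
\begin{equation}
  \label{eq:kde}
  \KDE_{X,w}(y)=\frac1n\sum_{i=0}^{n-1}w_iK(x_i,y)\,.
\end{equation}
Standard choices are the \emph{Gaussian} kernel $\exp(-\|x-y\|_2^2)$, the
\emph{exponential} kernel $\exp(-\|x-y\|_2)$, and the \emph{Laplacian} kernel
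$\exp(-\|x-y\|_1)$. The \emph{tophat}, \emph{triangular}, and
\emph{Epanechnikov} kernels vanish when $\|x-y\|_2>1$, and otherwise equal $1$,
$1-\|x-y\|_2$, and $1-\|x-y\|_2^2$, respectively. We absorb the bandwidth into
the scale of the data.

Random Sampling (RS) approximates a KDE value of at least $\tau$ to relative
error $\eps$ with $O(1/(\eps^2\tau))$ kernel evaluations. Nearest neighbor
techniques greatly reduce the dependence on $\tau$ \citep{CS17,CKNS20}. The
DEANN algorithm of \citet{KAP22} puts the idea in its simplest form: an
Approximate Nearest Neighbor (ANN) index splits the dataset into a near part,
which is summed exactly, and a far part, which is sampled. Its correctness
rests on the fact that estimates for the parts of \emph{any} partition can be
added up. In the experiments of \citet{KAP22}, however, the best configuration
at large KDE values was usually to ask for no neighbors at all.

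This suggests a question about the whole approach. Suppose that search were
perfect and cost nothing, that a query could choose a partition into any number
of parts, and that each part came with the best possible precomputed summary.
How cheap could a query be? When $\tau$ is a constant, only the dependence on
$\eps$ is at stake. Coresets achieve $O(1/\eps)$ for positive definite kernels
without using the query to partition anything. In constant dimension,
partitions with series expansions bring the cost for the Gaussian kernel down
to $\mathrm{polylog}(1/\eps)$ \citep{GS91}. We show that in high dimensions
partitioning does not improve the exponent of $1/\eps$.

\subsection{Our contribution}
\label{sect:contribution}

We prove three results.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item We define \emph{decomposition schemes}, in which a query reads summaries
  of the weights on pairwise disjoint subsets, and prove unconditional lower
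  bounds for schemes with polynomially many summaries
  (Theorem~\ref{thm:main}). In dimension $\eps^{-\delta}$, the optimal exponent
  of $1/\eps$ is 1 for the first three kernels above and 2 for the other three
  (Corollary~\ref{cor:tight}).
\item We reduce ANN on random data to KDE (Theorem~\ref{thm:ann}). For the
  first three kernels, \emph{any} data structure with polynomial preprocessing
  and exponent below 1 would beat the ANN tradeoff that \citet{ALRW17} proved
  optimal for hashing.
\item We reduce hyperclique detection to KDE with smooth Euclidean kernels
  (Theorem~\ref{thm:hyper}). Under the 3-uniform hyperclique hypothesis, an
  exponent below 1 is impossible with near-linear preprocessing, and error
  $n^{-2-\delta}$ forces essentially quadratic time for $n$ queries in
  dimension $n^\delta$.
\end{enumerate}

The first result is the main one. A lower bound on the size of a single summary
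does not imply it, because the scheme can store the weights many times over and
pick, for each query, the subsets and summaries that suit that query best. We
therefore need a statement about one summary that fails with superpolynomially
small probability over the query.

We obtain it in two steps. First, the linear forms in the weights that an
$s$-bit summary can predict all lie near one $s$-dimensional subspace. Second,
the vector of kernel values on any large subset of our dataset is extremely
unlikely to lie near a given subspace of small dimension. The difficulty in the
second step is that, for a smooth kernel, this vector is dominated by its
low-degree Taylor terms. These do lie in a small subspace, and what is left of
them after a projection might cancel the tiny high-degree term that carries the
hardness. We remove them by passing from a set of good queries to a
combinatorial cube of good queries, and taking an alternating sum over the
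cube.

\textbf{Limitations.} Theorem~\ref{thm:main} concerns weighted datasets. It
requires that the stored subsets are chosen without seeing the weights, that
the subsets used by one query are disjoint, and that summaries are read in
full. Its dimension is an arbitrarily small power of $1/\eps$, and we do not
prove it in polylogarithmic dimension. Theorems~\ref{thm:ann}
and~\ref{thm:hyper} apply to arbitrary algorithms on unweighted data, but yield
lower bounds only under hardness assumptions. We do not claim that the error
$n^{-2-\delta}$ is the largest one that forces quadratic time.

\subsection{Related work}
\label{sect:related}

\textbf{Kernel density estimation.}
Tree codes and the fast Gauss transform store a summary for each region of a
space partition \citep{GS91,MXB15}. Discrepancy theory gives coresets of size
proportional to $1/\eps$ \citep{PT20}, and \citet{CKW24} combined coresets with
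space partitions to obtain this dependence with relative error for slowly
decaying kernels. Random Fourier features \citep{RR07} now achieve query time
$\widetilde O(d+1/\eps^2)$ \citep{MSW26}. Hashing-based estimators
\citep{CS17,CKNS20} improve the dependence on $\tau$. Black-box use of a search
index is studied by \citet{KAP22} and, for attention, by \citet{ZSPA26}.

\textbf{Lower bounds.}
The closest unconditional results concern one summary. \citet{PT20} proved a
lower bound proportional to $1/\eps$ for coresets. \citet{LWW21} showed that
sketching $y\mapsto\sum_i|\ip{x_i}{y}|^p$ takes $\widetilde\Omega(1/\eps^2)$
bits unless $p$ is an even integer; as in our bound for the Epanechnikov
kernel, the cause is a singularity of the summand. \citet{CS17} derived a
single-probe lower bound for KDE from one for ANN. Our model follows the
semigroup model of range searching \citep{Cha89,BCP93} in fixing the points,
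varying the weights, and making navigation free. It differs in allowing
approximation and in replacing the stored sums by arbitrary summaries. Some
restriction such as disjointness is to be expected, since strong static lower
bounds even for general linear data structures would give new rigid matrices
\citep{DGW19}.

Conditional hardness of very accurate KDE is known under the Strong Exponential
Time Hypothesis (SETH) \citep{BIS17,ACSS20,AA22,AG24}. To our knowledge, these
results exclude time $n^{2-\delta}$ only at error $n^{-C}$ or smaller, where
$C$ grows as $\delta\to0$. In Theorem~\ref{thm:hyper} the exponent of the error
stays bounded, at the price of a different hypothesis and a larger dimension.

\textbf{Approximate Nearest Neighbor Search.}
\citet{ALRW17} determined the time--space tradeoff for random instances in the
list-of-points model, which captures hashing and filtering. \citet{Rub18}
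showed under SETH that, with polynomial preprocessing, worst-case query time
tends to linear as the approximation factor tends to 1. Our reduction amplifies
a correlation by raising it to a power and summing over the dataset. This idea
is due to \citet{Val15} and was developed further by \citet{KKK18}.

\section{Preliminaries}
\label{sect:preliminaries}

Let $[n]$ denote $\{0,\ldots,n-1\}$. For a vector $v$ and an index set $A$, the
restriction of $v$ to $A$ is $v_A$. Norms without a subscript are Euclidean or
spectral. A tilde on asymptotic notation hides factors polylogarithmic in
$n/\eps$. We omit $w$ from Equation~\eqref{eq:kde} if all weights are 1.
Datasets may contain repeated points, and all functions are measurable.

\begin{definition}[Kernels]
  \label{def:kernels}
  We consider $K(x,y)=f(D(x,y))$, where $f\colon[0,\infty)\to[0,1]$ and
  $D(x,y)$ is $\|x-y\|_2^2$ (a \emph{Euclidean} kernel) or $\|x-y\|_1$. The
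  kernel
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item is \emph{smooth} if on some open interval $f$ is infinitely
    differentiable and is not a polynomial;
  \item has an \emph{edge of order} $p\ge0$ if, for some $z_0,c_f>0$, we have
    $f(z)=0$ for $z>z_0$ and $f(z)=c_f(z_0-z)^p(1+O(z_0-z))$ as $z\uparrow z_0$;
  \item is a \emph{scale mixture} if $f$ is not constant and
    $f(z)=\int e^{-sz}\,d\nu(s)$ for a probability measure $\nu$ on
    $[0,\infty)$.
  \end{enumerate}
\end{definition}

The Gaussian, exponential, and Laplacian kernels are smooth, positive definite
scale mixtures. The tophat kernel has an edge of order 0, and the triangular
and Epanechnikov kernels have edges of order 1. For a smooth kernel and any
$k\ge1$, the interval contains a point $z_0>0$ with
\begin{equation}
  \label{eq:z0}
  f^{(k)}(z_0)\neq0\qquad\text{and}\qquad f(z_0)>0\,,
\end{equation}
because $f^{(k)}$ is nonzero on a nonempty open set, on which $f$ cannot vanish
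identically.

The upper bounds that we match are known.

\begin{lemma}[Sampling and coresets]
  \label{lem:upper}
  For each fixed $y$, the value $\KDE_{X,w}(y)$ can be estimated to additive
  error $\eps$, with probability at least $2/3$,
  \begin{enumerate*}[label=(\alph*)]
  \item from the weights of $O(1/\eps^2)$ random points;
  \item if $K$ is positive definite, from the average weight and a random
    multiset of $O(1/\eps)$ dataset points that is computed in polynomial time
    without knowing $y$.
  \end{enumerate*}
\end{lemma}
\begin{proof}
  See Appendix~\ref{app:upper}.
\end{proof}

For a real random variable $Y$, let $Q(Y;\lambda)=\sup_c\Pr[|Y-c|\le\lambda]$.
Adding an independent variable to $Y$ cannot increase $Q$. We use the
following inequality.

\begin{lemma}[Kolmogorov--Rogozin; \citealp{Rog61}]
  \label{lem:kr}
  There is an absolute constant $C_0$ such that, for independent $Y_j$ and
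  $0<\lambda_j\le\lambda$,
  \[
    Q\Big(\sum_jY_j;\lambda\Big)\le
    C_0\lambda\Big(\sum_j\lambda_j^2\,(1-Q(Y_j;\lambda_j))\Big)^{-1/2}\,.
  \]
\end{lemma}

\section{Decomposition schemes and their limits}
\label{sect:theory}

\subsection{The model}

\begin{definition}[Decomposition scheme]
  \label{def:scheme}
  A \emph{decomposition scheme} for $X$ consists of cells and a query
  algorithm. \emph{Cell} $j$ has a nonempty set $A_j\subseteq[n]$, a length
  $s_j\ge1$, and a function $\sigma_j\colon[0,1]^{A_j}\to\{0,1\}^{s_j}$. It
  stores the \emph{summary} $\sigma_j(w_{A_j})$. The query algorithm knows $X$,
  $y$, and the description of every cell, and has unlimited computational
  power. It adaptively reads the summaries of cells whose sets are pairwise
  disjoint, and outputs a number. The cells and the algorithm may depend on a
  shared random string.

  The scheme has \emph{error} $\eps$ if, for all $w$ and $y$, the output is
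  within $\eps$ of $\KDE_{X,w}(y)$ with probability at least $2/3$. Its
  \emph{cost} is the largest total length of the summaries read in any run.
\end{definition}

Stored sets may overlap, and one set may have many summaries. As the algorithm
knows $X$, exact nearest neighbors, range queries, and importance samples are
all free. Sampling, hashing-based estimators, and DEANN read cells that consist
of one point. A coreset or a vector of random features is a single cell with
$A_j=[n]$. A tree code reads one expansion, skeleton, or coreset for each node
in a cut of the tree.

\begin{theorem}
  \label{thm:main}
  Fix an integer $k\ge1$ and a constant $C$. Let $K$ have an edge of order $p$,
  or let $K$ be smooth and put $p=k$. For all sufficiently small $\eps>0$ there
  is a dataset of $n=\widetilde\Theta(\eps^{-2k/(k+p)})$ points, $n\le\eps^{-2}$,
  in dimension at most $kn^{1/k}+1$, for which every decomposition scheme with
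  error $\eps$ and at most $\eps^{-C}$ cells has cost
  \[
    \widetilde\Omega\big(\eps^{-2k/(k+p)}\big)\,.
  \]
\end{theorem}

\begin{corr}
  \label{cor:tight}
  Fix $\delta,C>0$. Over datasets of at most $\eps^{-2}$ points in dimension at
  most $\eps^{-\delta}$, the worst-case optimal cost of a decomposition scheme
  with error $\eps$ and at most $\eps^{-C}$ cells is
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item $\widetilde\Theta(1/\eps)$ for smooth positive definite kernels,
    including the Gaussian, exponential, and Laplacian kernels;
  \item $\widetilde\Theta(1/\eps^2)$ for the tophat kernel;
  \item $\eps^{-2+o(1)}$ for kernels with an edge of any order, including the
    triangular and Epanechnikov kernels.
  \end{enumerate}
\end{corr}
\begin{proof}
  Apply Theorem~\ref{thm:main} with $k>2/\delta$, taking $k$ arbitrarily large
  in (c). Lemma~\ref{lem:upper} gives the upper bounds with a single cell, in
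  which each weight or index takes $O(\log(1/\eps))$ bits.
\end{proof}

For smooth kernels, the KDE values in the hard instance are $\Theta(1)$ with
probability $1-o(1)$. The lower bound in (a) therefore holds also for relative
error $\eps$ with a constant threshold $\tau$.

\subsection{The hard dataset}

In the rest of this section, $K$, $k$, and $C$ are fixed and an integer $b$
tends to infinity. Let $z_0$ be the location of the edge or, in the smooth
case, a point satisfying Equation~\eqref{eq:z0}. Set
\[
  n=b^k\,,\qquad \ell=\ln n\,,\qquad
  \eta=\frac{z_0}{k\ell\sqrt b}\,,\qquad \alpha=\eta^p\,.
\]

\begin{lemma}
  \label{lem:points}
  For large $b$ there are vectors $u_i=(u_i^t)_{t\in[k]}\in\R^{kb}$, $i\in[n]$,
  with blocks $u_i^t\in\{\pm b^{-1/2}\}^b$, such that
  \begin{enumerate*}[label=(\alph*)]
  \item $|\ip{u_i^t}{u_j^t}|\le b^{-1/3}$ for all $t$ and all $i\ne j$, and
  \item the matrix $G_{ij}=\prod_t\ip{u_i^t}{u_j^t}$ has norm at most $\ell$.
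  \end{enumerate*}
\end{lemma}
\begin{proof}
  Choose all signs independently at random. By Hoeffding's inequality, (a)
  fails with probability at most $kn^2\exp(-b^{1/3}/2)$. The vectors
  $v_i=\bigotimes_tu_i^t\in\R^n$ are independent unit vectors with
  $\sum_i\E[v_iv_i^\top]=I$, and $\|G\|=\|\sum_iv_iv_i^\top\|$. By the matrix
  Chernoff bound \citep{Tro12}, such a sum has norm above $\ell$ with
  probability at most $n(e/\ell)^\ell=o(1)$.
\end{proof}

Queries are indexed by $g\in\R^{kb}$ with $\|g\|_\infty\le\ell$. Writing
$\bar g=g/(\ell\sqrt{kb})$, we take
\begin{align*}
  x_i&=\sqrt{z_0/2}\,\big(u_i/\sqrt k,\,0\big)\,,&
  y(g)&=\sqrt{z_0/2}\,\big(\bar g,\,\sqrt{1-\|\bar g\|^2}\big)
  &&\text{if $D=\|\cdot\|_2^2$}\,,\\
  x_i&=z_0u_i/(k\sqrt b)\,,&
  y(g)&=z_0g/(kb\ell)
  &&\text{if $D=\|\cdot\|_1$}\,.
\end{align*}
In both cases $D(x_i,y(g))=z_0-\eta\ip{u_i}{g}$. In the second case this
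follows from $|a-a'|=1-aa'$ for $a=\pm1$ and $|a'|\le1$. The vector of kernel
values is thus
\[
  \kappa(g)=\big(f(z_0-\eta\ip{u_i}{g})\big)_{i\in[n]}\,.
\]
We extend $f$ by zero to negative arguments, so that $\kappa(g)$ is defined for
all $g$. We draw $g$ from the standard Gaussian distribution. With probability
$o(1)$ we have $\|g\|_\infty>\ell$, and then we let $y(g)=0$.

\subsection{What one summary can predict}

\begin{lemma}
  \label{lem:predict}
  Let $\zeta=10^{-3}$ and $c_0=(\zeta/16)^{2/\zeta}$. Let $Z$ be a standard
  Gaussian vector in $\R^A$, let $\sigma\colon\R^A\to\{0,1\}^s$ with $s\ge1$,
  and let $\Delta>0$. Call $v\in\R^A$ \emph{predictable} if some function
  $\psi$ satisfies
  \[
    \Pr\big[|\ip vZ-\psi(\sigma(Z))|\le c_0\Delta\big]\ge\zeta\,.
  \]
  Then all predictable vectors are within distance $\Delta$ of one subspace of
  dimension less than $s$.
\end{lemma}
\begin{proof}
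  Otherwise we can greedily choose predictable vectors $v_1,\ldots,v_s$, each
  at distance more than $\Delta$ from the span of the earlier ones. The
  expected number of successful predictions among them is at least $\zeta s$.
  Hence, with probability at least $\zeta/2$, at least $m=\lceil\zeta s/2\rceil$
  predictions succeed.

  Now fix a string in $\{0,1\}^s$ and $m$ of the vectors. This fixes $m$
  intervals of length $2c_0\Delta$. Conditioned on the earlier forms, each
  $\ip{v_j}{Z}$ is Gaussian with standard deviation more than $\Delta$. So all
  $m$ forms land in their intervals with probability at most $c_0^m$. A union
  bound over strings and subsets gives
  $\zeta/2\le4^sc_0^{\zeta s/2}=(\zeta/4)^s$, a contradiction.
\end{proof}

The next lemma is the core of the argument. It holds for every subset $A$, and
its failure probability is smaller than any inverse polynomial in $n$.

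\begin{lemma}
  \label{lem:avoid}
  There is a constant $B\ge1$ such that the following holds for large $b$. Let
  $s\ge1$, let $A\subseteq[n]$ with $|A|\ge s\ell^B$, and let $U\subseteq\R^A$
  be a subspace of dimension at most $s$. Then
  \[
    \Pr_g\Big[\dist(\kappa(g)_A,U)\le\alpha\sqrt{|A|}/\ell^B\Big]
    \le\exp(-\ell^2/2^{k+1})\,.
  \]
\end{lemma}
\begin{proof}
  See Appendix~\ref{app:avoid}.
\end{proof}

\subsection{Adding up the parts}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\eps_b=\alpha n^{-1/2}\ell^{-B-2}$, and take the largest $b$ with
  $\eps_b\ge\eps$. Since $\alpha=\Theta(n^{-p/(2k)}\ell^{-p})$, we have
  $n=\widetilde\Theta(\eps^{-2k/(k+p)})$ and $n\le\eps^{-2}$, and the number of
  cells is $n^{O(1)}$. Suppose that a scheme has error $\eps$ and cost at most
  $n/(32\ell^B)$. We derive a contradiction.

  Let $Z$ be a standard Gaussian vector in $\R^n$, independent of $g$, and let
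  $w_i$ be $1/2+Z_i/\ell$ clipped to $[0,1]$. Each summary is a function of
  $Z_{A_j}$. With probability $1-o(1)$, nothing is clipped and
  $\|g\|_\infty\le\ell$, in which case
  \[
    \KDE_{X,w}(y(g))=\frac1{2n}\sum_i\kappa(g)_i+\frac{\ip{\kappa(g)}{Z}}{n\ell}\,.
  \]
  After fixing the random string, we obtain a deterministic scheme that
  estimates $\ip{\kappa(g)}{Z}$ within
  \[
    \lambda=\eps_bn\ell=\alpha\sqrt n/\ell^{B+1}
  \]
  with probability at least $2/3-o(1)$ over $g$ and $Z$.

  \emph{Typical queries.} Call cell $j$ \emph{short} if $|A_j|\ge s_j\ell^B$,
  and \emph{long} otherwise. For a short cell, let
  $\Delta_j=\alpha\sqrt{|A_j|}/\ell^B$ and $\lambda_j=c_0\Delta_j$. Let
  $H=\{i:\kappa(g)_i\ge\alpha/\ell\}$. Call $g$ \emph{typical} if $|H|\ge n/8$
  and, for every short cell $j$, the vector $\kappa(g)_{A_j}$ is not
  predictable from that cell's summary with parameter $\Delta_j$.

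  The second condition holds with probability $1-o(1)$, by
  Lemmas~\ref{lem:predict} and~\ref{lem:avoid} and a union bound over the
  cells. For the first, note that $1\le\ip{u_i}{g}\le\ell$ implies $i\in H$
  when $b$ is large. Indeed, $\kappa(g)_i$ is then $f(z_0)+o(1)$ in the smooth
  case and at least $(c_f-o(1))\alpha$ in the edge case. The variables
  $\ip{u_i}{g}$ are jointly Gaussian with variance $k$ and pairwise
  correlations at most $b^{-1/3}$ in absolute value. So each of these events
  has probability at least $0.15$, their covariances are $o(1)$, and
  Chebyshev's inequality gives $|H|\ge n/8$ with probability $1-o(1)$.

  Fix a typical $g$. It suffices to show that the scheme succeeds with
  probability at most $0.57$ over $Z$.

  \emph{Few summaries are informative.} Let
  $Y_j=\ip{\kappa(g)_{A_j}}{Z_{A_j}}$. Call a value of the summary of a short
  cell $j$ \emph{informative} if $Q(Y_j;\lambda_j)>1/2$ conditionally on that
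  value. The summary is informative with probability less than $2\zeta$, since
  otherwise $\kappa(g)_{A_j}$ would be predictable.

  View the query algorithm as a decision tree. By disjointness, reaching a node
  that reads cell $j$ is an event about coordinates outside $A_j$, so it is
  independent of the summary of $j$. The cells read cover at most $n$ points.
  Therefore the expected number of points covered by short cells that are read
  and are informative is at most $2\zeta n$. With probability at least
  $1-64\zeta$, this number is at most $n/32$.

  \emph{The remaining uncertainty.} Condition on a leaf of the tree at which
  this bound holds. The output is now fixed. The leaf is an intersection of
  events about disjoint sets of coordinates. Hence the vectors $Z_{A_j}$ of the
  cells read and the uncovered coordinates $Z_i$ remain independent, each
  $Z_{A_j}$ is conditioned only on its own summary, and each uncovered $Z_i$ is
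  standard Gaussian. So $\ip{\kappa(g)}{Z}$ is a sum of independent terms, one
  for each cell read and one for each uncovered point.

  Call a term \emph{uncertain} if it belongs to a short cell with an
  uninformative summary, or to an uncovered point $i\in H$. In the first case
  its \emph{width} is $\lambda_j$. In the second case its width is
  $c_0\alpha/\ell^B$, and the term is Gaussian with standard deviation at least
  $\alpha/\ell$. In both cases $Q$ is at most $1/2$ at that width. The long
  cells read cover at most $\ell^B\cdot n/(32\ell^B)=n/32$ points. Thus the
  uncertain terms account for at least $n/8-n/32-n/32=n/16$ points, and their
  squared widths add up to at least
  \[
    \frac{c_0^2\alpha^2n}{16\ell^{2B}}=\frac{c_0^2\ell^2\lambda^2}{16}\,.
  \]
  If some width is at least $\lambda$, that term alone gives
  $Q(\ip{\kappa(g)}{Z};\lambda)\le1/2$. Otherwise Lemma~\ref{lem:kr} gives
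  $Q(\ip{\kappa(g)}{Z};\lambda)=O(1/\ell)\le1/2$. The success probability is
  therefore at most $1/2+64\zeta<0.57$.
\end{proof}

\section{Arbitrary data structures}
\label{sect:arbitrary}

We now drop all restrictions on how the data structure is organized. Datasets
are unweighted, and time counts arithmetic operations. To isolate the role of
$\eps$, we allow polynomial dependence on $d$ and $1/\tau$.

\begin{definition}[Precision exponent]
  \label{def:exponent}
  Let $\Lambda=d\ln(n/\eps)/\tau$. A KDE data structure has \emph{precision
  exponent} $\theta$ with constant $C\ge1$ if it is built in time
  $O((nd/(\eps\tau))^C)$, answers queries in time $O(\Lambda^C\eps^{-\theta})$,
  and, for each fixed $y$ with $\KDE_X(y)\ge\tau$, has relative error at most
  $\eps$ with probability at least $2/3$.
\end{definition}

By Lemma~\ref{lem:upper} with additive error $\eps\tau$, positive definite
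kernels admit precision exponent 1. Relative error $\eps$ implies additive
error $\eps$. In both reductions we take medians over logarithmically many
independent copies, so that all answers are accurate with probability $1-o(1)$.

\subsection{How KDE helps nearest neighbor search}

The \emph{random ANN instance} with correlation $\rho\in(0,1)$ consists of
uniformly random $v_0,\ldots,v_{n-1}\in\{\pm1\}^d$. The query $q$ is obtained
from a random $v_{i^*}$ by flipping each coordinate independently with
probability $(1-\rho)/2$, and the task is to find $i^*$. For $d=\omega(\log n)$,
\citet{ALRW17} showed that a list-of-points data structure with space
$n^{1+\rho_u}$ and query time $n^{\rho_q}$ must satisfy
\begin{equation}
  \label{eq:alrw}
  \sqrt{\rho_q}+\rho\sqrt{\rho_u}\ge\sqrt{1-\rho^2}\,.
\end{equation}
For any fixed polynomial space bound, this forces $\rho_q\to1$ as $\rho\to0$.
We know of no data structure of any kind that avoids this behavior.

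\begin{theorem}
  \label{thm:ann}
  Suppose that a scale mixture kernel admits precision exponent $\theta$ with
  constant $C$. Then for all $\rho\in(0,1)$ and $\delta>0$ there is a constant
  $c$ such that the random ANN instance with $d\ge c\ln n$ can be solved with
  probability $1-o(1)$, preprocessing time $O(n^{3C})$, and query time
  $O(n^{\theta+\delta})$.
\end{theorem}

The exponents do not depend on $\rho$, so $\theta<1$ would beat
Equation~\eqref{eq:alrw} by a polynomial factor for all small $\rho$.

\begin{proof}
  Let $a=\int se^{-s}\,d\nu(s)\in(0,1/e]$ and $\chi=a\rho/4$. For a small
  constant $\gamma>0$, set
  \[
    k=\left\lceil\frac{\gamma\ln(4n)}{\ln(1/\chi)}\right\rceil,\qquad
    \eps=\frac{\chi^k}{5n}\,,\qquad \tau=f(1)^{2k}\,.
  \]
  Keep only $d=\lceil c\ln n\rceil$ coordinates and let $t_i=\ip{v_i}{q}/d$. If
  $c$ is large, Hoeffding's inequality shows that, with probability $1-o(1)$,
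  we have $t_{i^*}\ge\rho/2$ and $|t_i|\le2\chi^{1+1/\gamma}$ for all
  $i\ne i^*$.

  We define data points $x_i$ and queries $y_0,\ldots,y_k$ with
  $D(x_i,y_j)=k-jt_i$. In the Euclidean case, take
  $x_i=\sqrt{k/2}\,(v_i/\sqrt d,0)$ and
  $y_j=\sqrt{k/2}\,(jq/(k\sqrt d),\sqrt{1-j^2/k^2})$. In the other case, take
  $x_i=kv_i/d$ and $y_j=jq/d$. All kernel values are at least $f(2k)$, which is
  at least $\tau$ by Jensen's inequality. Consider
  \[
    F(t)=\sum_{j=0}^k(-1)^{k-j}\binom kjf(k-jt)
    =\int\big(e^{-s}(e^{st}-1)\big)^k\,d\nu(s)\,.
  \]
  For $|t|\le1$ we have $|e^{st}-1|\le|t|(e^s-1)$, so $|F(t)|\le|t|^k$. For
  $t\in[0,1]$ we have $e^{st}-1\ge st$, so $F(t)\ge(at)^k$ by Jensen's
  inequality. Hence
  \[
    F(t_{i^*})\ge(2\chi)^k\qquad\text{and}\qquad
    \sum_{i\ne i^*}|F(t_i)|\le n(2\chi)^k\chi^{k/\gamma}\le(2\chi)^k/4\,.
  \]
  For $I\subseteq[n]$, the $k+1$ queries to a KDE data structure on
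  $(x_i)_{i\in I}$ give $\sum_{i\in I}F(t_i)$ within $n2^k\eps=(2\chi)^k/5$.
  The estimate exceeds $(2\chi)^k/2$ exactly when $i^*\in I$. We recover $i^*$
  by using one set $I$ for each of its binary digits.

  Finally, $k\le\gamma\ln(4n)+1$, $1/\eps=O(n^{1+\gamma})$, and
  $1/\tau=O(n^{2\gamma\ln(1/f(1))})$. Both time bounds follow by taking
  $\gamma$ small enough.
\end{proof}

\subsection{Hardness from a worst-case hypothesis}

An \emph{$r$-hyperclique} in a 3-uniform hypergraph is a set of $r$ vertices
all of whose triples are edges. The \emph{3-uniform hyperclique hypothesis}
\citep{LVW18} asserts that for no $r\ge4$ and $\delta>0$ can a randomized
algorithm detect one among $v$ vertices in time $O(v^{r-\delta})$.

\begin{theorem}
  \label{thm:hyper}
  Let $K$ be a smooth Euclidean kernel, and assume the 3-uniform hyperclique
  hypothesis.
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
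  \item For every $\delta>0$, no algorithm running in time $O(n^{2-\delta})$
    estimates $n$ KDE values on $n$ points in dimension at most $n^\delta$,
    each to additive error $n^{-2-\delta}$ with probability $2/3$.
  \item For all $\theta<1$ and $C\ge1$ there is $\beta>0$ such that no data
    structure with precision exponent $\theta$ and constant $C$ can be built in
    time $O(\Lambda^Cn\eps^{-\beta})$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:hyper}.
\end{proof}

In particular, under the hypothesis, an estimator such as DEANN whose only
preprocessing is an ANN index built in near-linear time cannot have precision
exponent below 1, however the index is used.

\appendix

\section{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}

Neither part is new. Part (a) is Chebyshev's inequality. Part (b) is the
halving argument used by \citet{PT20} and \citet{CKW24}, which we recall.

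We may assume $w\ne0$. Draw $m_0=\Theta(1/\eps^2)$ points, with $m_0$ a power
of two, independently with probabilities proportional to $w$. Their average
kernel value times the average weight estimates $\KDE_{X,w}(y)$ with expected
absolute error at most $m_0^{-1/2}$.

Write $K(x,y)=\ip{\phi(x)}{\phi(y)}$ with $\|\phi(x)\|\le1$. To halve a
multiset of $m$ points, group them into pairs $(a_j,a_j')$. The Gram--Schmidt
walk \citep{BDGL18} finds random signs in polynomial time such that
$\sum_j\pm(\phi(a_j)-\phi(a'_j))$ is $O(1)$-subgaussian in every direction.
Keep from each pair the point with the positive sign. For fixed $y$, the
average kernel value changes by $O(1/m)$ in expected absolute value. Stop when
$m$ is a sufficiently large multiple of $1/\eps$. The changes form a geometric
series, so the total expected error is at most $\eps/3$, and Markov's
inequality completes the proof. \qed

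\section{Proof of Lemma~\ref{lem:avoid}}
\label{app:avoid}

Constants in this appendix depend only on $K$ and $k$, and $B$ is chosen last.
Let $\mathcal N$ be the set of all $g$ with
$\dist(\kappa(g)_A,U)\le\alpha\sqrt{|A|}/\ell^B$, and let $\pi$ be its
probability.

\paragraph{Passing to a cube.}
We use decoupling, as in the Littlewood--Offord argument of \citet{CTV06}. Draw
independent standard Gaussian vectors $g^{t,0},g^{t,1}\in\R^b$ for $t\in[k]$.
For $\omega\in\{0,1\}^k$, let $g^\omega=(g^{t,\omega_t})_{t\in[k]}$. One
application of the Cauchy--Schwarz inequality per block gives
\[
  \Pr[g^\omega\in\mathcal N\text{ for all }\omega]\ge\pi^{2^k}\,.
\]
On this event, the vector
$\varphi=\alpha^{-1}\sum_\omega(-1)^{|\omega|}\kappa(g^\omega)_A$ satisfies
\begin{equation}
  \label{eq:close}
  \dist(\varphi,U)\le2^k\sqrt{|A|}/\ell^B\,.
\end{equation}
We show that Equation~\eqref{eq:close} holds with probability at most
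$3e^{-\ell^2}$, which implies the lemma.

Let $\xi_i\in\R^{2k}$ have the coordinates $\ip{u_i^t}{g^{t,0}}$ and
$\ip{u_i^t}{g^{t,1}}$ for $t\in[k]$. Each $\xi_i$ is standard Gaussian, and
$\varphi_i=\Phi_\eta(\xi_i)$, where
\[
  \Phi_\eta(\xi)=\eta^{-p}\sum_\omega(-1)^{|\omega|}
  f\Big(z_0-\eta\sum_t\xi^{t,\omega_t}\Big)\,.
\]

\paragraph{The limit and a test polynomial.}
Define
\[
  \Phi(\xi)=
  \begin{cases}
    f^{(k)}(z_0)\prod_t(\xi^{t,1}-\xi^{t,0})&\text{in the smooth case,}\\[2pt]
    c_f\sum_\omega(-1)^{|\omega|}\big(\sum_t\xi^{t,\omega_t}\big)_+^p
    &\text{in the edge case,}
  \end{cases}
\]
where $z_+^p$ is $z^p$ for $z>0$ and 0 otherwise. Almost everywhere on the box
$\mathcal Q=[-2\ell,2\ell]^{2k}$,
\begin{equation}
  \label{eq:limit}
  |\Phi_\eta-\Phi|\le\eta\,\ell^{O(1)}\,.
\end{equation}
In the edge case this follows term by term from Definition~\ref{def:kernels}.
In the smooth case, $k$ applications of the fundamental theorem of calculus
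express $\Phi_\eta(\xi)$ as $\prod_t(\xi^{t,1}-\xi^{t,0})$ times an average of
$f^{(k)}$ over points within $2k\ell\eta$ of $z_0$.

The function $\Phi$ has polynomial growth and is nonzero on an open set. In the
edge case, take a neighborhood of $\xi^{t,0}=1/(2k)$, $\xi^{t,1}=-1$, where
only $\omega=0$ contributes. Products of normalized Hermite polynomials in the
$2k$ coordinates form an orthonormal basis for the Gaussian measure. So there
is such a product $P$, with its sign changed if necessary, for which
\[
  \mu=\E[\Phi(\xi)P(\xi)]>0\,.
\]
Both $\mu$ and the degree $q$ of $P$ are constants. Swapping $\xi^{t,0}$ and
$\xi^{t,1}$ negates $\Phi$, so $\Phi$ is orthogonal to every polynomial that
ignores this pair. Consequently $P$ has degree $q_t\ge1$ in the pair
$(\xi^{t,0},\xi^{t,1})$, for every $t$.

Fix $M=\ell^{O(1)}$, $M\ge1$, that bounds $|\Phi_\eta|$ and $|P|$ almost
everywhere on $\mathcal Q$. Let $\vec P=(P(\xi_i))_{i\in A}$, and let $\Pi$ be
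the orthogonal projection onto $U$. We consider three events, each of which
fails with probability at most $e^{-\ell^2}$.

\paragraph{First event: $\xi_i\in\mathcal Q$ for all $i\in A$.}
By the Gaussian tail bound, this fails with probability at most
$4kn\,e^{-2\ell^2}\le e^{-\ell^2}$.

\paragraph{Second event: $\|\Pi\vec P\|\le e\,\ell^{q}\sqrt{s\ell}$.}
For standard Gaussians with correlation $r$, the normalized Hermite polynomials
of degree $j$ have correlation $r^j$. Therefore
\[
  \E[P(\xi_i)P(\xi_j)]=\prod_t\ip{u_i^t}{u_j^t}^{q_t}=G_{ij}\Gamma_{ij}\,,
  \qquad \Gamma_{ij}=\prod_t\ip{u_i^t}{u_j^t}^{q_t-1}\,.
\]
The matrix $\Gamma$ is positive semidefinite with unit diagonal, and
$\ell I-G$ is positive semidefinite by Lemma~\ref{lem:points}(b). By the Schur
product theorem, so is their entrywise product $\ell I-G\circ\Gamma$. Hence
$\E\|\Pi\vec P\|^2=\tr(\Pi\E[\vec P\vec P^\top])\le s\ell$.

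Gaussian hypercontractivity \citep[Chapter~5]{Jan97} states that, for $m\ge2$,
the $L^m$ norm of a polynomial of degree $q$ is at most $(m-1)^{q/2}$ times its
$L^2$ norm. By Minkowski's inequality, the same holds for the Euclidean norm of
a vector of such polynomials. Markov's inequality with $m=\ell^2$ gives the
claim.

\paragraph{Third event: $\sum_{i\in A}\Psi(\xi_i)\ge\mu|A|/2$.}
Here $\Psi=\Phi_\eta P\,\mathbf 1_{\mathcal Q}$, so $|\Psi|\le M^2$ almost
everywhere. Equation~\eqref{eq:limit} and dominated convergence give
$\E\Psi\ge3\mu/4$ for large $b$. For $I\subseteq A$, let
\[
  R_I=\E\Psi-\frac1{|I|}\sum_{i\in I}\Psi(\xi_i)\,.
\]
It suffices to bound $\Pr[R_A\ge\mu/4]$. Let $T=\lceil\ell^3M^4\rceil$, which
is at most $|A|$ if $B$ is large, and fix $I$ with $|I|=T$. If the vectors
$\xi_i$, $i\in I$, were independent, Hoeffding's lemma would give
$\E e^{2hR_I}\le\exp(2h^2M^4/T)\le\exp(2h^2/\ell^3)$ for all $h>0$.

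Their true joint distribution is Gaussian in dimension $2kT$. By
Lemma~\ref{lem:points}(a), its covariance differs from the identity by a matrix
of Frobenius norm at most $2kTb^{-1/3}=o(1)$. If that difference has
eigenvalues $e_j$, then the density of the true distribution with respect to
the independent one has second moment $\prod_j(1-e_j^2)^{-1/2}\le2$. The
Cauchy--Schwarz inequality now gives, under the true distribution,
\[
  \E e^{hR_I}\le\sqrt2\,\exp(h^2/\ell^3)\,.
\]
Since $R_A$ is the average of $R_I$ over all subsets of size $T$, convexity
gives the same bound for $R_A$. With $h=\mu\ell^3/8$, we conclude that
$\Pr[R_A\ge\mu/4]\le\sqrt2\exp(-\mu^2\ell^3/64)\le e^{-\ell^2}$.

\paragraph{Conclusion.}
On the three events, almost surely, $\|\varphi\|$ and $\|\vec P\|$ are at most
$M\sqrt{|A|}$, and $\ip{\varphi}{\vec P}\ge\mu|A|/2$. Thus
\[
  \dist(\varphi,U)\,\|\vec P\|\ge\ip{\varphi}{\vec P}-\ip{\varphi}{\Pi\vec P}
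  \ge\frac{\mu|A|}{2}-eM\ell^{q+1/2}\sqrt{s|A|}\ge\frac{\mu|A|}{4}\,,
\]
where the last step uses $s\le|A|/\ell^B$ with $B$ large. It follows that
$\dist(\varphi,U)\ge\mu\sqrt{|A|}/(4M)$, which contradicts
Equation~\eqref{eq:close} for large $B$. \qed

\section{Proof of Theorem~\ref{thm:hyper}}
\label{app:hyper}

We first extract a product of inner products from a smooth kernel.

\begin{lemma}
  \label{lem:product}
  Let $K$ be a smooth Euclidean kernel, and fix $m\ge1$ and $\gamma\in(0,1)$.
  Let $x_i=(x_i^t)_{t\in[m]}$ for $i\in[n]$, and $y=(y^t)_{t\in[m]}$, be tuples
  of vectors in the unit ball of $\R^{d'}$. For small $\eps$, the average
  \[
    \frac1n\sum_i\prod_t\ip{x_i^t}{y^t}
  \]
  can be computed within $O(\eps^{1-\gamma})$ from $O(1)$ KDE values in
  dimension $md'+2$, each known within $\eps$. The dataset has $n$ points and
  does not depend on $y$. Each point and each query is formed in time $O(d')$,
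  and all these KDE values are bounded below by a positive constant.
\end{lemma}
\begin{proof}
  Choose $z_0$ as in Equation~\eqref{eq:z0} with $k=m$. Let
  $J=\lceil m/\gamma\rceil$ and $h=\eps^{1/(J+1)}$. Let $\bar x_i=x_i/\sqrt m$
  and, for $s\in\{\pm1\}^m$, let $\bar y_s=(s_ty^t)_{t\in[m]}/\sqrt m$. For
  $0\le j\le J$, use the points and queries
  \[
    \sqrt{z_0/2}\,\big(\bar x_i,\sqrt{1-\|\bar x_i\|^2},0\big)
    \qquad\text{and}\qquad
    \sqrt{z_0/2}\,\big(jh\bar y_s,0,\sqrt{1-\|jh\bar y_s\|^2}\big)\,.
  \]
  Their squared distance is $z_0(1-jhr)$ with $r=\ip{\bar x_i}{\bar y_s}$, so
  every kernel value is $f(z_0)+O(h)$. By invertibility of the Vandermonde
  matrix, there are constants $c_j$ such that, for $0\le i\le J$, the sum
  $\sum_jc_jj^i$ is 1 if $i=m$ and 0 otherwise. Taylor's theorem gives
  \[
    \sum_{j=0}^Jc_jf(z_0(1-jhr))=\frac{f^{(m)}(z_0)}{m!}(-z_0hr)^m+O(h^{J+1})\,.
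  \]
  So the KDE values determine the average of $\ip{\bar x_i}{\bar y_s}^m$ over
  $i$ within $O(\eps/h^m)=O(\eps^{1-\gamma})$. It remains to apply the
  polarization identity
  \[
    \prod_t\ip{x_i^t}{y^t}
    =\frac{m^m}{m!\,2^m}\sum_s\Big(\prod_ts_t\Big)\ip{\bar x_i}{\bar y_s}^m\,.
    \qedhere
  \]
\end{proof}

Let the hypergraph have vertex set $V$ with $|V|=v$. Call a tuple of vertices
\emph{valid} if its entries are distinct and all its triples are edges. In both
parts $1/\eps$ is polynomial in $v$, so $O(\log v)$ bits per coordinate
suffice.

\paragraph{Part (a).}
Fix an integer $a\ge2$ with $a\delta>1$, and let $n=v^a$. For a valid
$p\in V^a$, let $N(p)\in\{0,1\}^V$ indicate the vertices $u$ for which $(p,u)$
is valid. For invalid $p$, let $N(p)=0$. With $e_u$ denoting a standard basis
vector, define tuples of $m=2a$ vectors by
\begin{align*}
  x_p&=\big(e_{p_1},\ldots,e_{p_a},\;N(p)/\sqrt v,\ldots,N(p)/\sqrt v\big)\,,\\
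  y_q&=\big(N(q)/\sqrt v,\ldots,N(q)/\sqrt v,\;e_{q_1},\ldots,e_{q_a}\big)\,.
\end{align*}
Every triple in $(p,q)$ has at least two entries on the same side. Therefore
$\prod_t\ip{x_p^t}{y_q^t}$ equals $1/n$ if $(p,q)$ is valid, and 0 otherwise.
The average over $p$ is at least $n^{-2}$ if $q$ extends to a
$2a$-hyperclique, and 0 otherwise.

Apply Lemma~\ref{lem:product} with $\eps=n^{-2-\delta}$ and with $\gamma$ so
small that $(2+\delta)(1-\gamma)>2$. The dimension is $2av+2\le n^\delta$ for
large $v$. A constant number of batches of $n$ queries distinguishes the two
cases for all $q$. An algorithm as in (a) would thus detect $2a$-hypercliques
in time $\widetilde O(v^{a+1}+v^{2a-a\delta})=\widetilde O(v^{2a-1})$.

\paragraph{Part (b).}
We may assume $\theta\ge0$. Fix integers $a\ge2C+2$, $m=\binom a2$, and
$a'\ge(2C+m+2)/(1-\theta)$. Let $n=v^{a'}$ and $\beta=1/(m+a'+1)$. For
$p\in V^{a'}$, let $N'(p)\in\{0,1\}^{V\times V}$ indicate the pairs $(u,u')$
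for which $(p,u,u')$ is valid. Let all $m$ vectors of $x_p$ equal $N'(p)/v$.
For a valid $q\in V^a$, let the vectors of $y_q$ be $e_{(q_j,q_{j'})}$ for
$j<j'$.

A triple in $(p,q)$ either lies inside $q$ or has at most two entries in $q$.
So the product of inner products is $v^{-m}$ if $(p,q)$ is valid, and 0
otherwise. The average over $p$ is either 0 or at least $v^{-m-a'}$.
Lemma~\ref{lem:product} distinguishes these cases with $\eps=v^{-(m+a'+1)}$ and
$\gamma=\beta/2$. The dimension is $O(v^2)$ and $\tau$ is a constant, so
$\Lambda^C=\widetilde O(v^{2C})$.

With a data structure as in (b), forming the points, building the structure, and
querying it for all valid $q$ would take time
\[
  \widetilde O\big(v^{a'+2}+v^{2C+a'+1}+v^{a+2C+\theta(m+a'+1)}\big)
  =\widetilde O(v^{a+a'-1})\,.
\]
This detects $(a+a')$-hypercliques and contradicts the hypothesis. \qed

\end{document}
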